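# The complexity of convex minimization with ε-subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many ε-subdifferentials must be inspected to minimize a convex function on an infinite-dimensional Hilbert space. If the function is $L$-Lipschitz and has a minimum point within distance $R$, and if $\varepsilon/(LR)$ is small, the worst-case number has the exact order $(LR/\varepsilon)^{2/5}$. The lower bound holds for randomized methods that receive every $\partial_\eta f(x)$, $\eta\le\varepsilon$, in full. Accuracy $\varepsilon$ is reached within this order by moving along shortest ε-subgradients with suitable stepsizes. Along these directions, exact line-searches have the worst-case order $LR/\varepsilon$ and proximal stepsizes the order $(LR/\varepsilon)^{1/2}$. For functions with a $\nu$-Hölder gradient, the exact exponent is $2/(5+3\nu)$.

*AMS Subject Classification:* 65K05, 90C25, 90C60.

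*Key words:* Convex programming, approximate subdifferential, ε-steepest descent, proximal point method, oracle complexity.

## Introduction

Correa and Lemaréchal [4] analyse the prox-iteration, bundle methods and subgradient optimization as instances of one scheme,
$$x_{n+1}=x_n-t_n\gamma_n,\qquad \gamma_n\in\partial_{\varepsilon_n}f(x_n).$$
They also observe, in their Proposition 4.7, that the ε-controlled algorithm of [10] makes a prox-step on its model when the stepsize is the inverse of a certain multiplier. We ask how fast such a scheme can be in the ideal case where the approximate subdifferentials of $f$ itself are available, up to a tolerance $\varepsilon$.

Let $f$ be $L$-Lipschitz, with a minimum point within distance $R$ of the start, and let $\varepsilon/(LR)$ be small. We show that the worst-case number of iterations needed to reach accuracy $\varepsilon$ along shortest ε-subgradients has the order:

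(i) $LR/\varepsilon$ with exact line-searches;

(ii) $(LR/\varepsilon)^{1/2}$ with the stepsize singled out in [4];

(iii) $(LR/\varepsilon)^{2/5}$, in large dimension, when a subgradient phase precedes the steps of (ii).

Our main result is that, in infinite dimension, no method improves on (iii), even if it sees the whole ε-subdifferential at points of its choice. With a small multiple of $(LR/\varepsilon)^{2/5}$ calls, these sets give the same order of worst-case accuracy as ordinary subgradients. With a large multiple, they determine an exact minimum point. The same transition occurs for Hölder gradients. We count oracle calls only; the cost of approximating an ε-subdifferential by null-steps is not considered.

The ε-steepest descent method goes back to Bertsekas and Mitter [1]; see also [8, Chapter XIII]. Its classical analysis guarantees a decrease of $\varepsilon$ per step, which gives the exponent 1. The closest recent work concerns minimization over balls of radius $r$: the plain iteration is studied in [14], and Carmon et al. [3] obtain the optimal order $(R/r)^{2/3}$, up to logarithms. Our oracle reveals $f$ on a ball of radius $\varepsilon/(2L)$, so their upper bound corresponds to the exponent $2/3$.

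The lower bounds of [2, 3, 7, 11, 13] concern local oracles and do not apply here. Indeed, take Nemirovski's function $\max_i\{\langle v_i,y\rangle-i\delta\}$, with $v_i$ orthonormal. Its ε-subdifferential at $0$ has an edge from $v_1$ towards every other $v_i$, so one call discloses them all. We keep this function and add terms that conceal its later pieces.

## 1. Basic results

Throughout, $X$ is a real Hilbert space and $f:X\to\mathbb R$ is convex and continuous, with a finite infimum $\bar f$. A point $x$ is *ε-optimal* if $f(x)\le\bar f+\varepsilon$. Set
$$e_x(\gamma):=f(x)+f^*(\gamma)-\langle\gamma,x\rangle,\quad\text{so that}\quad \partial_\eta f(x)=\{\gamma: e_x(\gamma)\le\eta\}.$$
Given $\varepsilon>0$, the *ε-oracle* answers a call at $x$ with $f(x)$ and all the sets $\partial_\eta f(x)$, $0\le\eta\le\varepsilon$. Equivalently, it gives $f(x)$, the set $\partial_\varepsilon f(x)$, and the values of $e_x$ on this set.

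A *method* produces points $x_1,x_2,\dots$, each depending only on the earlier answers and possibly on a random seed. In the random case, the points are assumed measurable for each fixed $f$. The output after $N$ calls is $x_{N+1}$.

For $\nu\in[0,1]$, the class $\mathcal F_\nu(L,R)$ consists of the convex functions that have a minimum point of norm at most $R$ and are

- $L$-Lipschitz, if $\nu=0$;
- differentiable with $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$, if $\nu>0$.

Methods know $\nu,L,R,\varepsilon$. We write
$$A:=LR^{1+\nu},\qquad \kappa:=(1+3\nu)/2 .$$
Rescaling the variable and the values multiplies $A$, $\varepsilon$ and $f-\bar f$ by a common factor. In proofs we may therefore fix $L$ and $R$ as we please.

For $t>0$, let $p_t$ minimize $f+\|\cdot-x\|^2/(2t)$, and set $\gamma(t):=(x-p_t)/t\in\partial f(p_t)$. The inclusion $\gamma\in\partial f(x-t\gamma)$ is equivalent to $0\in\partial e_x(\gamma)+t\gamma$. Hence
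$$\gamma(t)=\operatorname{argmin}\{e_x+\tfrac t2\|\cdot\|^2\},\qquad e_x(\gamma(t))=f(x)-f(p_t)-t\|\gamma(t)\|^2. \tag{1.1}$$
In particular, if $e_x(\gamma(t))=\varepsilon$, then $\gamma(t)$ is the shortest element of $\partial_\varepsilon f(x)$. Part (i) below is the converse, and is essentially [4, Proposition 4.7].

**Lemma 1.1.** (i) *Let $x$ not be ε-optimal, and let $\gamma$ be the shortest element of $\partial_\varepsilon f(x)$. Then $\gamma\ne0$, $e_x(\gamma)=\varepsilon$, and the answer at $x$ determines a $t>0$ such that $\gamma=\gamma(t)$.*

(ii) *If $x$ is ε-optimal and $\bar f$ is attained, the answer at $x$ determines a minimum point.*

**Proof.** (i) We have $\varepsilon<e_x(0)=f(x)-\bar f<\infty$, so $\gamma\neq0$. The function $v(\eta):=\min\{\frac12\|\gamma'\|^2:e_x(\gamma')\le\eta\}$ is finite, convex and nonincreasing on $[0,\infty)$. The answer determines its left derivative $-\mu$ at $\varepsilon$. Whenever $e_x(\gamma')$ is finite,
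$$\tfrac12\|\gamma'\|^2\ge v(e_x(\gamma'))\ge\tfrac12\|\gamma\|^2-\mu[e_x(\gamma')-\varepsilon].$$
Taking $\gamma'=0$ gives $\mu>0$, and then $\gamma'=\gamma$ gives $e_x(\gamma)=\varepsilon$. The displayed inequality now says that $\gamma=\gamma(1/\mu)$.

(ii) By (1.1), every $\gamma(t)$ lies in $\partial_\varepsilon f(x)$, so the answer determines every $p_t$. Let $\bar x$ be the minimum point nearest to $x$. The definition of $p_t$ gives $\|p_t-x\|\le\|\bar x-x\|$ and $f(p_t)\le\bar f+\|\bar x-x\|^2/(2t)$. As $t\to\infty$, it follows that $p_t\to\bar x$ weakly, and then strongly. □

In case (i), we call the move from $x$ to $x-t\gamma=p_t$ a *multiplier step* with tolerance $\varepsilon$. For any sequence $x_{n+1}=x_n-t_n\gamma_n$ with $t_n>0$, we write $g_n:=\|\gamma_n\|$. The next inequality is [4, Lemma 1.1], with the error measured at the new point.

**Lemma 1.2.** *If $\gamma_n\in\partial_{\alpha_n}f(x_{n+1})$, then for all $y\in X$,*
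$$\|x_{n+1}-y\|^2+t_n^2g_n^2+2t_n[f(x_{n+1})-f(y)]\le\|x_n-y\|^2+2t_n\alpha_n. \tag{1.2}$$

**Proof.** Expand $\|(x_{n+1}-y)+t_n\gamma_n\|^2$ and use $\langle\gamma_n,x_{n+1}-y\rangle\ge f(x_{n+1})-f(y)-\alpha_n$. □

Multiplier steps satisfy (1.2) with $\alpha_n=0$. They also reduce the slope by a definite amount, and this is what we shall use to count them.

**Lemma 1.3.** *Let steps $1,\dots,N$ be multiplier steps with tolerances $\varepsilon_n>0$. Let $g_0$ be the norm of a subgradient at $x_1$, and set $\tau_n:=t_1+\dots+t_n$. Then, for $n\le N$,*
$$\varepsilon_n\le t_ng_n(g_{n-1}-g_n), \tag{1.3}$$
$$\tau_n^2g_n^2\le\sum_{k=1}^n\big\{t_k^2g_k^2+2t_k[f(x_{k+1})-f(x_{n+1})]\big\}. \tag{1.4}$$
*Suppose also that $\varepsilon_n\equiv\varepsilon$. If some steps have $g_n\in(G/2,G]$, and $l$ is the last of them, then their number is at most*
$$1+g_l\sqrt{2\tau_l/\varepsilon}. \tag{1.5}$$

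**Proof.** There is a subgradient of norm $g_{n-1}$ at $x_n$. Thus, by (1.1),
$$\varepsilon_n+t_ng_n^2=f(x_n)-f(x_{n+1})\le g_{n-1}t_ng_n .$$
This is (1.3), and it shows that $\{g_n\}$ decreases. Consequently $f(x_{k+1})-f(x_{n+1})\ge(\tau_n-\tau_k)g_n^2$ for $k\le n$. Since $\sum_{k\le n}[t_k^2+2t_k(\tau_n-\tau_k)]=\tau_n^2$, we obtain (1.4).

The steps with $g_n\in(G/2,G]$ are consecutive, say $k,\dots,l$. By (1.3) and the Cauchy–Schwarz inequality,
$$(l-k)^2\varepsilon\le\Big(\sum_{n=k+1}^l t_ng_n\Big)(g_k-g_l)\le\tau_lG^2/2\le2\tau_lg_l^2 .\qquad\square$$

## 2. Speed of the ε-steepest descent iteration

We first use multiplier steps alone, and stop as soon as the origin belongs to the current approximate subdifferential.

**Proposition 2.1.** *Suppose that $f$ has a minimum point $\bar x$ with $\|x_1-\bar x\|\le R$, and a subgradient of norm $g_0$ at $x_1$. Then at most $1+9\sqrt{g_0R/\varepsilon}$ multiplier steps with tolerance $\varepsilon$ produce an ε-optimal point.*

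**Proof.** Sum (1.2) with $y=\bar x$. This gives $\|x_{n+1}-\bar x\|\le R$ and, with (1.4), the classical estimate $\tau_ng_n\le R$ (see [6]). We count the steps for which $x_{n+1}$ is not ε-optimal. They satisfy $\varepsilon<f(x_{n+1})-\bar f\le g_nR$. By (1.5), the number of them with $g_n\in(G/2,G]$ is therefore at most $(1+\sqrt2)\sqrt{GR/\varepsilon}$. Sum over $G=2^{-i}g_0$, $i\ge0$, and note that $(1+\sqrt2)(2+\sqrt2)<9$. □

The order is exact. For $f(x)=x^2/2$ on $\mathbb R$ we have $e_x(\gamma)=(\gamma-x)^2/2$, so every multiplier step has length $\sqrt{2\varepsilon}$. Extending $f$ affinely outside $[-R,R]$ makes this example Lipschitz.

The same square root appears when the condition $\sum t_n=\infty$ of [4] is translated into a condition on the tolerances. No minimum point is needed for this.

**Proposition 2.2.** *Make multiplier steps with tolerances $\varepsilon_n>0$, stopping if $x_n$ is $\varepsilon_n$-optimal. If $\sum\sqrt{\varepsilon_n}=\infty$, then either the iteration stops or $f(x_n)\to\bar f$. If $\sum\sqrt{\varepsilon_n}<\infty$, this conclusion fails for some $f$ and $x_1$.*

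**Proof.** Suppose that the iteration does not stop. By (1.3) and the Cauchy–Schwarz inequality, $\sum_{n\le N}\sqrt{\varepsilon_n}\le g_0\sqrt{\tau_N}$. In the first case, therefore, $\sum t_n=\infty$, and a prox-sequence with this property is minimizing [4, Corollary 2.3]. In the second case take $f(x)=x^2/2$ and $x_1=1+\sum\sqrt{2\varepsilon_n}$. The iteration never stops, and $x_n\to1$. □

An exact line-search decreases $f$ at least as much as the multiplier step from the same point. It can nevertheless destroy the gain of Proposition 2.1.

**Example 2.3.** Let $H(v)=v^2/2$ for $|v|\le3$ and $H(v)=3|v|-9/2$ otherwise. On $\mathbb R^2$ take
$$f(u,v)=\max\{0,\sqrt2\,u+H(v)\},\qquad\varepsilon=\tfrac12 .$$
This function is minimal at the origin and is Lipschitz with $L=\sqrt{11}$. At $x=(4\sqrt2\,k,\pm2)$, $k\ge1$, we have $\gamma(1)=(\sqrt2,\pm1)$ and $e_x(\gamma(1))=\frac12$. So $\gamma(1)$ is the shortest ε-subgradient. The function
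$$s\mapsto f(x-s\gamma(1))=\max\{0,\,8k-2s+H(2-s)\}$$
has its unique minimum at $s=4$, which leads to $(4\sqrt2(k-1),\mp2)$.

Starting with $k=N$, we still have $f=2>\varepsilon$ after $N$ exact line-searches. Here we may take $R=6N$, so that $LR/\varepsilon<40N$. The classical bound $LR/\varepsilon$ is thus of the right order for this stepsize.

## 3. The lower bound

An ε-subdifferential can depend on values of $f$ far from $x$. However, a sufficiently pronounced kink acts as a screen and hides what lies behind it.

**Lemma 3.1.** *Let $q$ be a continuous seminorm, $\sigma>0$ and $0<r<r'$. Assume that $f-\sigma(q-r)_+$ is convex and that $\sigma[r-q(x)]\ge\varepsilon$. Then, for $0\le\eta\le\varepsilon$, we have $\gamma\in\partial_\eta f(x)$ if and only if*
$$D(y):=f(y)-f(x)-\langle\gamma,y-x\rangle+\eta\ge0\quad\text{whenever } q(y)\le r'. \tag{3.1}$$

**Proof.** Necessity is clear. Assume (3.1) and let $q(y)>r'$. Choose $w\in[x,y]$ with $q(w)=r'$. Then choose $u=(1-\theta)x+\theta w$, $0<\theta<1$, with $q(u)=r$. The convexity of $q$ gives
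$$\theta\sigma(r'-r)\ge(1-\theta)\sigma[r-q(x)]\ge(1-\theta)\eta .$$
Since $D-\sigma(q-r)_+$ is convex and $D(x)=\eta$,
$$0\le D(u)\le(1-\theta)\eta+\theta[D(w)-\sigma(r'-r)]\le\theta D(w).$$
Hence $D(w)\ge D(u)\ge0$. As $w$ lies between $u$ and $y$, the convexity of $D$ yields $D(y)\ge D(w)\geq 0$. □

We place one screen after each piece of Nemirovski's function [11]. The screens use sup-norms. Euclidean norms would raise the value at the comparison point used below by too much.

Fix an integer $M\ge1$ and an orthonormal family $\{b_j\}$, and write $y^j:=\langle b_j,y\rangle$. Given index sets $S_1\supset\dots\supset S_M$ and distinct indices $j_i\in S_i$, set
$$q_i(y):=\sup_{j\in S_i}|y^j|,\qquad r_i:=2+\frac{i-1}M .$$
For $k=0,\dots,M$, define
$$f_k(y):=\max\Big\{-28M,\ \max_{i\le k}\,(y^{j_i}-6i)\Big\}+\frac1{2M}\sum_{i\le k}\big(q_i(y)-r_i\big)_+ , \tag{3.2}$$
so that $f_0\equiv-28M$. To treat all $\nu$ at once, we smooth by inf-convolution, as in [7]:
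$$\hat f_k(x):=\min_y\big\{f_k(y)+\tfrac32\|y-x\|^2\big\}.$$

**Lemma 3.2.** *Let $\varepsilon=1/(2M)$.*

(i) *Each $\hat f_k$ belongs to $\mathcal F_\nu(3,28M^{3/2})$ for all $\nu\in[0,1]$, and $\min\hat f_M\le-14M$.*

(ii) *If $q_n(x)\le\frac12$, the ε-oracle gives the same answer at $x$ for $\hat f_n,\dots,\hat f_M$, and $\hat f_M(x)\ge-7M$.*

**Proof.** (i) The value $f_k(y)$ does not increase if we project the coordinates $y^{j_i}$, $i\le k$, onto $[-28M,0]$ and delete the rest of $y$. Thus $f_k$ attains its minimum on a compact cube, whose points have norm at most $28M^{3/2}$. At $y=-28M\sum_{i\le M}b_{j_i}$ we have $f_M(y)\le-28M+14M$.

The envelope $\hat f_k$ has the same minimum points and minimal value as $f_k$. Like $f_k$, it is $\frac32$-Lipschitz, and its gradient is 3-Lipschitz. Hence
$$\|\nabla\hat f_k(x)-\nabla\hat f_k(y)\|\le3\min\{1,\|x-y\|\}\le3\|x-y\|^\nu .$$

(ii) Let $n<k\le M$ and $q_n(y)\le r_{n+1}$. For $n<i\le k$ we have $q_i(y)\le r_i$ and, because $r_{n+1}\le3$,
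$$y^{j_i}-6i\le-3-6n\le y^{j_n}-6n .$$
So $f_k=f_n$ on $\{q_n\le r_{n+1}\}$. At any point $p$ with $q_n(p)\le1$, Lemma 3.1 applies to both functions, with $q=q_n$, $\sigma=\varepsilon$, $r=r_n$ and $r'=r_{n+1}$. It follows that
$$f_n,\dots,f_M\ \text{ give the same answer at } p \text{ whenever } q_n(p)\le1. \tag{3.3}$$

Now let $p$ attain the minimum defining $\hat f_n(x)$, and set $s:=3(x-p)\in\partial f_n(p)$. Then $\|x-p\|\le\frac12$, so $q_n(p)\le1$. By (3.3), for every $k\ge n$ we have $s\in\partial f_k(p)$ and
$$\hat f_k(x)=f_k(p)+\tfrac16\|s\|^2=f_n(p)+\tfrac16\|s\|^2\ge-1-6n\ge-7M .$$
Using $\hat f_k^*=f_k^*+\frac16\|\cdot\|^2$, we also obtain
$$\hat f_k(x)+\hat f_k^*(\gamma)-\langle\gamma,x\rangle=\big[f_k(p)+f_k^*(\gamma)-\langle\gamma,p\rangle\big]+\tfrac16\|\gamma-s\|^2 .$$
The left side can be at most $\varepsilon$ only if the bracket is. By (3.3), neither the set where the bracket is at most $\varepsilon$ nor its values on that set depend on $k\ge n$. □

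**Theorem 3.3.** *Let $X$ be infinite-dimensional, $\nu\in[0,1]$ and $c_\nu:=1/(6\cdot28^{1+\nu})$. Let the integer $M\ge1$ satisfy*
$$\varepsilon\le c_\nu AM^{-\kappa-2}.$$
*For every method using the ε-oracle and every $\beta\in(0,1)$, there is $f\in\mathcal F_\nu(L,R)$ such that, with probability at least $1-\beta$,*
$$f(x_n)-\bar f\ge14c_\nu AM^{-\kappa}\quad\text{for } n=1,\dots,M. \tag{3.4}$$

**Proof.** Scale so that $L=3$ and $R=28M^{3/2}$. The assumption becomes $\varepsilon\le1/(2M)$, and the right side of (3.4) becomes $7M$. A larger tolerance gives more information, so we may take $\varepsilon=1/(2M)$.

We use an orthonormal sequence $\{b_j\}$ and the sets $S_n=\{j:j\ge j_n\}$, where $j_1<\dots<j_M$ are chosen recursively. Once $j_1,\dots,j_{n-1}$ are fixed, so is $\hat f_{n-1}$. Let $z_n$ be the $n$th point produced by the method on this function. For every seed, the coordinates of $z_n$ tend to $0$. We can therefore fix a nonrandom $j_n$, larger than the previous indices, such that $q_n(z_n)>\frac12$ has probability at most $\beta/M$.

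With probability at least $1-\beta$, we have $q_n(z_n)\le\frac12$ for all $n\le M$. Fix a seed with this property. We claim that, for $n-1\le k\le M$, the run on $\hat f_k$ begins with $z_1,\dots,z_n$.

For $n=1$ this is true because the first point does not depend on the function. Assume the claim for some $n<M$. By Lemma 3.2(ii), the answers at $z_1,\dots,z_n$ are the same for all $\hat f_k$, $k\ge n$. The next point is then common to these runs, and the case $k=n$ identifies it as $z_{n+1}$. This proves the claim.

In particular, the run on $f=\hat f_M$ begins with $z_1,\dots,z_M$. By Lemma 3.2, $f(z_n)-\bar f\ge7M$ for each $n$. □

**Remark 3.4.** The bound (3.4) has two finite-dimensional versions. We keep the scaling of the proof.

(a) Consider a deterministic method in $\mathbb R^d$ whose points have norm at most $\rho R$. Each point has at most $3136\rho^2M^3$ coordinates of modulus greater than $\frac12$. Start from $S_0=\{1,\dots,d\}$. Obtain $S_n$ from $S_{n-1}$ by deleting these coordinates of $z_n$, and also $j_{n-1}$ if $n>1$. Then pick any $j_n\in S_n$. The proof goes through as soon as $d\ge3136\rho^2M^4+M$.

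(b) Consider an iteration from $x_1=0$ along shortest $\varepsilon_n$-subgradients, $\varepsilon_n\le\varepsilon$, with stepsizes that may depend on the whole of $f$. Here $d=M$ suffices. Take $S_i=\{i,\dots,M\}$, $j_i=i$ and $f=\hat f_M$. If $q_n(x_n)=0$, then $\gamma_n$ can be computed from $\hat f_n$. Changing the sign of a coordinate of index greater than $n$ preserves both $\hat f_n$ and $x_n$, hence also the unique vector $\gamma_n$. These coordinates of $\gamma_n$ therefore vanish. By induction, $q_n(x_n)=0$ for all $n\le M$, and Lemma 3.2 gives (3.4).

## 4. Optimal stepsizes

For $\nu=0$, Theorem 3.3 leaves a gap between the exponents $2/5$ and $1/2$. We close it by placing subgradient steps before the multiplier steps. Their linearly decreasing stepsizes are those that Zamani and Glineur [15] use to control the last function value. Here they serve to control the subsequent slopes.

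**Algorithm 4.1.** Let $f\in\mathcal F_0(L,R)$ and $0<\varepsilon\le LR$. Set $K=\lfloor(LR/\varepsilon)^{2/5}\rfloor$, $x_1=0$ and $n=1$.

*Step 1.* Find the shortest element $\gamma_n$ of $\partial_\varepsilon f(x_n)$. If $\gamma_n=0$, stop.

*Step 2.* If $n\le K$, take $t_n=(R/L)(K+1-n)K^{-3/2}$. Otherwise take the stepsize of Lemma 1.1(i).

*Step 3.* Set $x_{n+1}=x_n-t_n\gamma_n$, replace $n$ by $n+1$ and return to Step 1.

For the analysis, take $L=R=1$ and set $h:=K^{-3/2}$. Let $\bar x$ be a minimum point with $\|\bar x\|\le1$. We have $g_n\le1$, $\varepsilon\le h$ and $\sum_{n\le K}t_n^2\le1$. For $n\le K$,
$$e_{x_{n+1}}(\gamma_n)=e_{x_n}(\gamma_n)+f(x_{n+1})-f(x_n)+t_ng_n^2\le\varepsilon+2t_n\le3t_n .$$
Thus (1.2) holds with $\alpha_n=3t_n$ for $n\le K$, and with $\alpha_n=0$ afterwards. In particular,
$$\sum_n t_n\alpha_n\le3,\qquad\|x_n-\bar x\|^2\le7\quad\text{for all } n. \tag{4.1}$$

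**Lemma 4.2.** *With this normalization, suppose that step $N>K$ is made, and set $\tau:=t_{K+1}+\dots+t_N$. Then*
$$g_N^2\le\min\big\{20/\tau^2,\ 80\sqrt{h/\tau}\big\}.$$

**Proof.** Put $z:=x_{N+1}$ and, for $n\le N$,
$$U_n:=\sum_{k=n}^Nt_k,\qquad E_n:=\sum_{k=n}^Nt_k\alpha_k,\qquad J_n:=\sum_{k=n}^N\big\{t_k^2g_k^2+2t_k[f(x_{k+1})-f(z)]\big\}.$$
Since $g_k\le1$ and $f(x_{k+1})-f(z)\le t_{k+1}+\dots+t_N$, we have $J_n\le U_n^2$. Applied to the multiplier steps, (1.4) gives $g_N^2\le J_{K+1}/U_{K+1}^2$. We shall carry this last bound back to the index 1.

Summing (1.2) from $n$ to $N$ gives
$$\|z-y\|^2+J_n+2U_n[f(z)-f(y)]\le\|x_n-y\|^2+2E_n. \tag{4.2}$$
With $n=1$ and $y=\bar x$, we get $J_1\le7$. Adding the cases $y=z$ and $y=x_n$, we get
$$J_n\le U_n[f(x_n)-f(z)]+2E_n. \tag{4.3}$$

Let $n\le K$. Then $E_{n+1}\le3t_nU_{n+1}$, so (4.3) at the index $n+1$ yields
$$\begin{aligned}
J_n&\ge J_{n+1}+2t_n[f(x_{n+1})-f(z)]\\
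&\ge\Big(1+\frac{2t_n}{U_{n+1}}\Big)J_{n+1}-12t_n^2\\
&=(U_n^2-t_n^2)\frac{J_{n+1}}{U_{n+1}^2}-12t_n^2\ \ge\ U_n^2\frac{J_{n+1}}{U_{n+1}^2}-13t_n^2 .
\end{aligned}$$
Divide by $U_n^2$ and sum over $n\le K$:
$$g_N^2\le\frac7{U_1^2}+13\sum_{n=1}^K\frac{t_n^2}{U_n^2}. \tag{4.4}$$
The first bound follows from $U_n\ge\tau$.

For the second, write $j=K+1-n$. Then $U_n\ge\tau+hj^2/2$ and $t_n^2=h^2j^2\le2hU_n$, so
$$\sum_{n=1}^K\frac{t_n^2}{U_n^2}\le\int_0^\infty\frac{2h\,ds}{\tau+hs^2/2}=\pi\sqrt{2h/\tau}.$$
Moreover $U_1^2\ge\tau^{1/2}(hK^2/2)^{3/2}=\sqrt{\tau/(8h)}$. Insert both estimates in (4.4) and use $7\sqrt8+13\pi\sqrt2<80$. □

**Theorem 4.3.** *In any Hilbert space, for $f\in\mathcal F_0(L,R)$ and $0<\varepsilon\le LR$, Algorithm 4.1 stops at an ε-optimal point after at most $75(LR/\varepsilon)^{2/5}$ steps.*

**Proof.** Take $L=R=1$. We count the multiplier steps for which $x_{n+1}$ is not ε-optimal. By (4.1) they satisfy $\varepsilon<\sqrt7\,g_n$, so $g_n\in(\varepsilon/3,1]$. Group them according to
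$$g_n\in(G_i/2,G_i],\qquad G_i:=2^iK^{-1/2},\quad i\in\mathbb Z .$$
At most $2+\log_2(3/\varepsilon)$ groups are nonempty. For a step $N$ in group $i$, Lemma 4.2 gives
$$g_N\sqrt{2\tau}\le\min\big\{3\sqrt{g_N},\ 114\sqrt h/g_N\big\}\le K^{-1/4}\min\{3\cdot2^{i/2},\ 228\cdot2^{-i}\}.$$
Use the first term for $i\le4$ and the second for $i\ge5$. The sum over $i\in\mathbb Z$ is then less than $56K^{-1/4}$.

Now apply (1.5) to each group, and add the first $K$ steps and the final one. The length of any initial part of the run is at most
$$K+3+\log_2(3/\varepsilon)+56K^{-1/4}\varepsilon^{-1/2}.$$
Let $Q:=\varepsilon^{-2/5}\ge1$, so that $Q/2\le K\le Q$. The last term is at most $67Q$, and the others add up to at most $8Q$. □

## 5. Smooth functions

For $\nu>0$, Proposition 2.1 can be used directly once we have a point with a small gradient. We rely on the classical optimal first-order methods (see [13] for $\nu=0$ and [5, 12] in general), in the following form.

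*There is a constant $C_\nu$ such that, given $f\in\mathcal F_\nu(L,R)$, a closed ball $B$ of radius $r$ and an integer $K\ge1$, at most $K$ evaluations of $f$ and a subgradient produce $z\in B$ with*
$$f(z)-\min_Bf\le C_\nu Lr^{1+\nu}K^{-\kappa}. \tag{5.1}$$

This estimate does not involve the dimension and is valid in Hilbert space. From now on, constants in $O(\cdot)$ depend only on $\nu$. For $\nu=1$, the gradient bound in the next lemma is known; see [9].

**Lemma 5.1.** *Let $\nu\in(0,1]$, $f\in\mathcal F_\nu(1,1)$ and $K\ge1$. Then $O(K)$ first-order evaluations produce a point $z$ with $\|z\|\le2$ and $\|\nabla f(z)\|=O(K^{-\kappa})$.*

**Proof.** Set $z_0=0$, and let $B_j$ be the ball of radius $\rho_j:=2^{-j}$ about $z_j$. Obtain $z_{j+1}$ from (5.1) on $B_j$, with $\lceil K2^{-j\nu/(2\kappa)}\rceil$ evaluations. If $y_j$ minimizes $f$ on $B_j$, then
$$f(z_{j+1})-f(y_j)\le\eta_j:=C_\nu\rho_j2^{-j\nu/2}K^{-\kappa}.$$
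Put $\omega_j:=\|\nabla f(y_j)\|$. Since $B_0$ contains a minimum point of $f$, we have $\omega_0=0$. The optimality of $y_j$ gives
$$\langle\nabla f(y_j),z_j-y_j\rangle=\omega_j\rho_j,\qquad\langle\nabla f(y_j),z_{j+1}-y_j\rangle\ge0 .$$
Therefore
$$\begin{aligned}
\omega_{j+1}\rho_{j+1}&\le f(z_{j+1})-f(y_{j+1})\le\eta_j+\langle\nabla f(y_j),y_j-y_{j+1}\rangle\\
&\le\eta_j+\langle\nabla f(y_j),z_{j+1}-y_{j+1}\rangle\le\eta_j+\omega_j\rho_{j+1}.
\end{aligned}$$
It follows that $\omega_j\le\sum_i\eta_i/\rho_{i+1}=O(K^{-\kappa})$ for all $j$.

Take $z=z_J$ with $J=\lceil(\kappa/\nu)\log_2K\rceil$. Then $\|z\|\le2$ and $\|\nabla f(z)\|\le\omega_J+\rho_J^\nu=O(K^{-\kappa})$. The number of evaluations is at most $J+K\sum_j2^{-j\nu/(2\kappa)}=O(K)$. □

We can now give the complexity for every target accuracy $\delta$ small relative to $A$, including $\delta=0$.

**Theorem 5.2.** *Let $X$ be infinite-dimensional, $\nu\in[0,1]$, $0<\varepsilon\le c_\nu A$ and $0\le\delta\le c_\nu A$. Up to factors depending only on $\nu$, the least number of calls to the ε-oracle that guarantees a δ-optimal point for every $f\in\mathcal F_\nu(L,R)$ is*
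$$\min\Big\{\Big(\frac{LR^{1+\nu}}{\delta}\Big)^{2/(1+3\nu)},\ \Big(\frac{LR^{1+\nu}}{\varepsilon}\Big)^{2/(5+3\nu)}\Big\},$$
*where the first term is $+\infty$ if $\delta=0$. The upper bound is attained by a deterministic method. The lower bound holds for randomized methods with any fixed positive probability of success.*

**Proof.** For the lower bound, apply Theorem 3.3 with
$$M=\Big\lfloor\min\big\{(c_\nu A/\delta)^{1/\kappa},\ (c_\nu A/\varepsilon)^{1/(\kappa+2)}\big\}\Big\rfloor\ge1,$$
and with $\beta$ smaller than the required probability of success. The right side of (3.4) exceeds $\delta$, so $M-1$ calls do not suffice.

The first upper bound is (5.1). For the second, Lemma 1.1(ii) shows that it is enough to reach an ε-optimal point and call the oracle there. If $\nu=0$, this is done by Theorem 4.3. If $\nu>0$, take $L=R=1$ and start multiplier steps from the point of Lemma 5.1, which is within distance 3 of a minimum point. By Proposition 2.1, the total number of calls is $O\big(K+\sqrt{K^{-\kappa}/\varepsilon}\big)$. Choose $K=\lceil\varepsilon^{-1/(\kappa+2)}\rceil$. □

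In particular, the exponent $2/5$ of Lipschitz functions becomes $1/4$ for functions with a Lipschitz gradient.
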